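\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Broadcast channel simulation with entangled receivers]
{Quantum Broadcast Channel Simulation with Entangled Receivers:\\
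A Sharp Threshold for Computability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If the sender shares entanglement with each receiver separately, the cost of
simulating a quantum broadcast channel is known to have an efficiently computable
single-letter formula. We determine how well the cost can be computed when
arbitrary entanglement among all parties is free. For $L$ receivers, the optimal
total rate of classical communication lies between $C$ and $LC$, where $C$ is the
entanglement-assisted capacity of the channel with its receivers merged. We prove
that no algorithm improves on this estimate. For every $L\geq2$, the total rate
cannot be approximated within any factor smaller than $L$, and the rate region
cannot be approximated within any constant factor. Both statements hold already
for channels with classical input and quantum outputs.

For two-receiver channels with classical input we also give a single-letter outer
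bound, with auxiliary systems of unbounded dimension, which is exact when one
receiver overhears the message sent to the other. The hardness proof combines
this bound with $\mathrm{MIP}^*=\mathrm{RE}$ through an inequality that turns the
gap in the value of a projection game into an unbounded gap in Holevo information.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The Quantum Reverse Shannon Theorem \cite{BSST02,BDH14,BCR11} states that, with
free entanglement, many uses of a channel $\cN_{A\to B}$ can be simulated by sending
\begin{align}\label{eq:C}
C(\cN):=\max_{\psi_{RA}} I(R:B)_{(\id\otimes\cN)(\psi)}
\end{align}
classical bits per use, and that no smaller rate suffices. It is a leading example
of the principle that free entanglement makes quantum Shannon theory simple.

Cheng, Gao and Berta \cite{CGB23} extended the theorem to broadcast channels
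$\cN_{A\to B_1\ldots B_L}$. In their result the sender shares a separate entangled
state with each receiver, and sends $r_\ell$ bits per use to receiver $\ell$.
Simulation is then possible exactly when
\begin{align}\label{eq:pairwise}
\sum_{\ell\in S}r_\ell\ \geq\ \max_{\psi_{RA}}
\Big[H(R)+\sum_{\ell\in S}H(B_\ell)-H(RB_S)\Big]
\qquad\text{for all }S\subseteq\{1,\ldots,L\}.
\end{align}
This region is efficiently computable.

The converse to Eq.~\eqref{eq:pairwise} uses that the receivers are initially
uncorrelated, and the formula charges for all correlations between their outputs.
For example, it assigns a cost of two bits to the channel that ignores its input
and hands an EPR pair to two receivers. If all entanglement is free, that channel
costs nothing. One is therefore led to ask:

\medskip
\noindent\emph{What does it cost to simulate a quantum broadcast channel when the
parties may share any entangled state?}
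\medskip

We show that the only general answer an algorithm can give is a rough one, and we
find exactly how rough. Let $\Gamma(\cN)$ be the least total rate
$r_1+\cdots+r_L$, and let $C(\cN)$ be given by Eq.~\eqref{eq:C} with
$B=B_1\ldots B_L$. A short argument based on convex splitting gives
\begin{align}\label{eq:sandwich}
C(\cN)\ \leq\ \Gamma(\cN)\ \leq\ L\,C(\cN).
\end{align}
Our main theorem implies that it is undecidable whether $\Gamma(\cN)$ is close to
the left end or to the right end of this interval. Hence Eq.~\eqref{eq:sandwich}
has the best approximation ratio among all computable estimates.

The proof has two ingredients. The first is a \emph{weak-signal inequality}.
Suppose that the sender plays a nonlocal game with the first receiver, hashes her
answer to one bit, and sends that bit through a binary symmetric channel of small
bias $\eps$. This costs about $\eps^2$ bits. For projection games of very small
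entangled value, we show that producing the same bias by any quantum message
requires far more than $\eps^2$ bits of Holevo information, provided that the
sender does not know the receiver's question.

The receivers of a broadcast channel have no inputs, however, so it is not clear
why any question should be hidden from the sender. The second ingredient enforces
this. We let the channel deliver many maximally entangled pairs between the first
receiver and another one. One pair, selected by the channel input, is measured to
produce the question. Unless the other receiver is told almost exactly which pair
this is, the sender cannot learn the question without spoiling too many of the
remaining pairs.

Section~\ref{sec:overview} summarizes the results and Section~\ref{sec:related}
compares them with earlier work. After fixing notation in
Section~\ref{sec:notation}, we prove the weak-signal inequality in
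Section~\ref{sec:weak}, the coding theorems in Section~\ref{sec:coding}, and the
main theorem in Section~\ref{sec:hard}. The results that we quote are stated in
Appendices~\ref{app:facts} and~\ref{app:games}.

\subsection{Overview of Results}\label{sec:overview}

Write $\cC^*(\cN)$ for the rate region under arbitrary finite-dimensional shared
entanglement, and abbreviate $C=C(\cN)$.

\begin{enumerate}[1)]
\item \emph{A universal bound.} For every quantum broadcast channel,
$(C,\ldots,C)\in\cC^*(\cN)$, and Eq.~\eqref{eq:sandwich} holds
(Theorem~\ref{thm:sandwich}).

\item \emph{A single-letter region.} For two receivers and a classical input $U$,
the inequalities
\begin{align}
r_1\geq I(UB_2:M|E),\qquad r_2\geq I(U:B_2E)
\end{align}
give an outer bound on $\cC^*(\cN)$. Here $E$ and $M$ are auxiliary systems from
which $B_1$ can be produced. The bound is exact on the axis $r_2=0$, and it is the
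exact region if the first receiver also hears the second message
(Theorem~\ref{thm:single}).

\item \emph{Undecidability with the largest possible gap.} For every $L\geq2$ and
$\delta\in(0,\frac12]$, no algorithm distinguishes the following two kinds of
classical-quantum channels (Theorem~\ref{thm:main}).
\begin{enumerate}[(a)]
\item The first receiver needs at most $(1+\delta)C$ bits per use, and the others
need none.
\item Every receiver needs at least $(1-\delta)C$ bits per use, unless the first
one is sent more than $C/\delta$.
\end{enumerate}
Thus $\Gamma$ can be approximated within every factor above $L$ and within no
factor below $L$ (Corollary~\ref{cor:threshold}). The region cannot be approximated
within any constant factor, even for $L=2$ (Corollary~\ref{cor:region}).

\item \emph{Stronger correlations.} For some channels, commuting-operator
correlations, and hence non-signalling ones, lower the total rate by a factor
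arbitrarily close to $L$ (Corollary~\ref{cor:commuting}).
\end{enumerate}

\subsection{Related Work}\label{sec:related}

The closest work is \cite{CGB23}, together with its classical predecessor
\cite{CRBT22}. Classical versions in which the receivers have correlated
randomness were studied by Cuff, Permuter and Cover \cite{CPC10}, who gave inner
and outer bounds for coordination over a broadcast network; see also \cite{MP24}.
Horodecki, Oppenheim and Winter \cite{HOW09} raised the related question of
distributed compression with entanglement between the senders. For transmitting
classical messages over a broadcast channel, entanglement between the receivers
does not change the capacity region \cite{PDB20,FF23}. For simulating a
point-to-point channel, non-signalling assistance gives the same asymptotic rate
as entanglement \cite{FWTB20}.

Nonlocal games have been used before to obtain undecidability in Shannon theory,
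for multiple-access channels with entangled senders \cite{LALS20} and for a
restricted one-shot zero-error capacity \cite{BMZ26}. Our source of hardness is
$\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY20}, amplified by the parallel repetition
theorem of \cite{DSV15}. We know of no earlier undecidability result for quantum
broadcast channel simulation.

Several steps adapt known ideas. The protocol behind Eq.~\eqref{eq:sandwich} is
the convex-split protocol of \cite{ADJ17,CGB23}, made independent of the input by
a minimax argument as in \cite{CJT24}. The proof of Theorem~\ref{thm:single}
follows the pattern of quantum information complexity \cite{Tou15}. Building one
player's measurement by averaging those of the other player comes from the
analysis of projection games in \cite{DS14,DSV15}. Very noisy channels were used
to probe nonlocal correlations by Miklin and Paw{\l}owski \cite{MiP21}.

\section{Notation and Information Quantities}\label{sec:notation}

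All systems are finite dimensional, $\log$ has base two, and
$[N]:=\{1,\ldots,N\}$. We write $H(A)$, $H(A|B)$, $I(A:B)$ and $I(A:B|C)$ for the
usual von Neumann quantities, $D(\rho\|\sigma)$ for the relative entropy, $h$ for
the binary entropy, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ for the
fidelity. We use the standard inequalities
\begin{align}
F(\rho,\sigma)&\geq 2^{-D(\rho\|\sigma)}\geq 1-D(\rho\|\sigma),\label{eq:fid}\\
D(\rho\|\sigma)&\geq \Tr[\rho\Lambda]\log\frac{1}{\Tr[\sigma\Lambda]}-1
\qquad(0\leq\Lambda\leq 1),\label{eq:test}\\
\Tr[\rho X]&\leq (\ln2)\,D(\rho\|\sigma)+\ln\Tr e^{\ln\sigma+X}
\qquad(X=X^\dagger,\ \sigma>0).\label{eq:gibbs}
\end{align}
We also use that $H(A|B)$ is uniformly continuous in trace distance, with a
modulus that depends only on the dimension of $A$ \cite{Win16}.

A \emph{classical-quantum} (cq) channel measures its input in a fixed basis and,
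on outcome $u\in\mathcal U$, prepares a state $\cN(u)$. For such a channel
$C(\cN)=\max_pI(U:B)\leq\max_uD(\cN(u)\|\sigma)$ for every state $\sigma$.
Channels given to an algorithm are described by matrices with rational entries.
The number $C(\cN)$ can be computed to any precision. It vanishes exactly when the
output does not depend on the input, which is a decidable condition.

A \emph{projection game} $G$ consists of finite question sets $\mathcal X,\cY$,
finite answer sets $\mathcal A,\mathcal B$, a distribution $\mu$ on
$\mathcal X\times\cY$, and maps $\pi_{xy}:\mathcal B\to\mathcal A\cup\{\perp\}$.
The answers $(a,b)$ win on the questions $(x,y)$ if $a=\pi_{xy}(b)$. We assume
that every $x$ has positive probability. The winning probability of a correlation
$q(a,b|x,y)$ is denoted by $\val(G,q)$. A correlation is \emph{local} if it can be
produced with shared randomness, and \emph{quantum} if it can be produced by local
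measurements on a finite-dimensional bipartite state. It is \emph{non-signalling}
if each player's marginal is independent of the other's question. The supremum of
$\val(G,q)$ over quantum $q$ is $\val^*(G)$.

\section{Weak Signals}\label{sec:weak}

Fix a projection game $G$. A \emph{signal} is a pair $s=(x,f)$ with
$x\in\mathcal X$ and $f:\mathcal A\to\{\pm1\}$, and we put $f(\perp):=0$. Let $\nu$
be the distribution of signals in which $x$ is drawn from the marginal of $\mu$
and $f$ is independent and uniform. A \emph{response} is a pair
$o=(b,z)\in\mathcal B\times\{\pm1\}$. Its \emph{score} on the question $y$ is
\begin{align}\label{eq:score}
Z(s,y,o):=|\cY|\,\mu(y|x)\;z\,f(\pi_{xy}(b)),\qquad\text{so that }|Z|\leq|\cY|.
\end{align}
Throughout, signals are drawn from $\nu$, and questions $y$ are uniform and
independent of the signals.

Given a correlation $q$ and $\eps\in(0,1)$, define
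\begin{align}\label{eq:W}
W_{q,\eps}(b,z\,|\,s,y):=\sum_a q(a,b|x,y)\,\frac{1+\eps zf(a)}{2}.
\end{align}
In words, $z$ is the bit $f(a)$ after a binary symmetric channel of capacity
$1-h(\frac{1+\eps}2)\leq\eps^2$. Since $\E_f f(a)f(a')$ is one for $a=a'$ and zero
otherwise, responses drawn from $W_{q,\eps}$ satisfy
\begin{align}\label{eq:honest}
\E Z=\eps\val(G,q).
\end{align}
We now bound the score that can be reached with a quantum message.

\begin{definition}[Strategies]\label{def:strategy}
A $T$-round strategy consists of a state $\rho^{s^T}_Q$ for every string $s^T$ of
signals, and a POVM on $Q$ for every string $y^T$ of questions. The outcome of the
POVM is a string $o^T$ of responses. We write $Z_t:=Z(s_t,y_t,o_t)$, and we evaluate
$I(S^T:Q)$ for $S^T\sim\nu^{\otimes T}$.
\end{definition}

\subsection{One Round}

\begin{lemma}[Weak-signal inequality]\label{lem:one}
Let $\kappa\in(0,1]$ and $\val^*(G)\leq e^{-1/\kappa}$. Then every one-round
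strategy satisfies
\begin{align}
\E Z\leq \frac{I(S:Q)}{\kappa}+\kappa^2 .
\end{align}
\end{lemma}

\begin{proof}
Let $\{B^y_{b,z}\}$ be the POVMs and let $\sigma:=\E\rho^s$. By compressing the
POVMs to the support of $\sigma$, we may assume that $\sigma>0$. Put
\begin{align}
P^x_{a,z}:=\sum_y\mu(y|x)\sum_{b:\,\pi_{xy}(b)=a}B^y_{b,z},\qquad
X_s:=\sum_a f(a)\,(P^x_{a,+}-P^x_{a,-}).
\end{align}
Then $\E Z=\E\Tr[\rho^sX_s]$ and $\E X_s=0$. The operators $P^x_{a,z}$ are positive
and $\sum_{a,z}P^x_{a,z}\leq1$, so $\|X_s\|_\infty\leq1$.

Working in an eigenbasis of $\sigma$, with eigenvalues $\sigma_i$, consider
\begin{align}
g(t):=\E\Tr[\sigma^tX_s\sigma^{1-t}X_s]
=\sum_{i,j}\sigma_i^t\sigma_j^{1-t}\,\E|(X_s)_{ij}|^2 .
\end{align}
We have $g(t)=g(1-t)$ and $g(0)\leq1$. Let $P^x_a:=P^x_{a,+}+P^x_{a,-}$. Averaging
over $f$ removes the cross terms between different $a$. Moreover
$\Tr[\sigma^{1/2}P\sigma^{1/2}P']\geq0$ for $P,P'\geq0$. Therefore
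\begin{align}\label{eq:collision}
g(\tfrac12)\leq\E_x\sum_a\Tr[\sigma^{1/2}P^x_a\sigma^{1/2}P^x_a].
\end{align}
Let two players share $\sum_i\sqrt{\sigma_i}|ii\rangle$. The first measures the
transposes of $\{P^x_a\}_a$, completed arbitrarily to a POVM, and the second
measures $\{B^y_{b,+}+B^y_{b,-}\}_b$. They win $G$ with probability at least the
right-hand side of Eq.~\eqref{eq:collision}. Hence $g(\frac12)\leq e^{-1/\kappa}$.
By H\"older's inequality,
$g(t)\leq g(0)^{1-2t}g(\frac12)^{2t}\leq e^{-2t/\kappa}$ for $t\in[0,\frac12]$, and so
\begin{align}\label{eq:int}
\int_0^1g(t)\,\mathrm dt\leq\kappa .
\end{align}

Next, expand $\Tr e^{\ln\sigma+\kappa X_s}$ in its Dyson series. The term of order
$j$ is $\kappa^j$ times the integral of
$\Tr[\sigma^{t_0}X_s\sigma^{t_1}\cdots X_s\sigma^{t_j}]$ over the simplex
$\{t_i\geq0,\ \sum_it_i=1\}$, which has volume $1/j!$. By H\"older's inequality the
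integrand has modulus at most one. As $\sum_{j\geq3}1/j!<\frac14$, we get
\begin{align}
\Tr e^{\ln\sigma+\kappa X_s}\leq1+\kappa\Tr[\sigma X_s]
+\frac{\kappa^2}{2}\int_0^1\Tr[\sigma^tX_s\sigma^{1-t}X_s]\,\mathrm dt
+\frac{\kappa^3}{4}.
\end{align}
Apply Eq.~\eqref{eq:gibbs} to $\rho^s$ and $\kappa X_s$, use $\ln v\leq v-1$, and
average over $s$. Since $\E D(\rho^s\|\sigma)=I(S:Q)$, Eq.~\eqref{eq:int} gives
$\kappa\,\E Z\leq I(S:Q)+\kappa^3$.
\end{proof}

\subsection{Many Rounds}

We will need to control the total score even on events of small probability. For
this reason we bound its absolute value.

\begin{lemma}\label{lem:many}
Let $\kappa\in(0,1]$ and $\val^*(G)\leq e^{-1/\kappa}$. Then every $T$-round
strategy satisfies
\begin{align}
\E\Big|\sum_{t=1}^TZ_t\Big|\leq|\cY|\sqrt T+\frac{I(S^T:Q)}{\kappa}+\kappa^2T .
\end{align}
\end{lemma}

\begin{proof}
Let $\bar Z_t$ be the conditional expectation of $Z_t$ given $(s_{<t},y^T,o^T)$.
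These data determine $Z_1,\ldots,Z_{t-1}$. Hence the variables $Z_t-\bar Z_t$ are
martingale differences of variance at most $|\cY|^2$, and
$\E|\sum_t(Z_t-\bar Z_t)|\leq|\cY|\sqrt T$.

Let $\zeta_t\in\{\pm1\}$ be the sign of $\bar Z_t$, a function of
$(s_{<t},y^T,o^T)$. Consider the following one-round strategy for the signal $s_t$.
Its quantum system is $QS_{<t}$, with the other signals drawn from $\nu$. On the
question $y_t$, it draws the other questions uniformly, measures $Q$ as the given
strategy prescribes, and responds with $(b_t,\zeta_tz_t)$. Its expected score is
$\E[\zeta_tZ_t]=\E|\bar Z_t|$. By Lemma~\ref{lem:one},
$\E|\bar Z_t|\leq I(S_t:QS_{<t})/\kappa+\kappa^2$. The signals are independent, so
$\sum_tI(S_t:QS_{<t})=I(S^T:Q)$, and the claim follows.
\end{proof}

\section{Broadcast Channel Simulation with Multipartite Entanglement}\label{sec:coding}

\begin{definition}[Simulation protocols]\label{def:protocol}
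A protocol for $n$ uses of $\cN_{A\to B_1\ldots B_L}$ has the following form.
\begin{enumerate}[1.]
\item The parties share an arbitrary finite-dimensional state on
$A'B_1'\ldots B_L'$. The sender holds $A'$, and receiver $\ell$ holds $B'_\ell$.
\item The sender measures $A^nA'$, obtains classical messages $M_1,\ldots,M_L$,
and sends $M_\ell$ to receiver $\ell$.
\item Receiver $\ell$ applies a channel from $B'_\ell M_\ell$ to $B_\ell^n$.
\end{enumerate}
Its error is half the diamond distance between the resulting channel and
$\cN^{\otimes n}$. The region $\cC^*(\cN)$ is the closure of the set of tuples
$(r_1,\ldots,r_L)$ for which there are protocols with $\log|M_\ell|\leq nr_\ell$ and
error tending to zero as $n\to\infty$. The total cost $\Gamma(\cN)$ is the minimum
of $\sum_\ell r_\ell$ over $\cC^*(\cN)$.
\end{definition}

\begin{theorem}[Universal bound]\label{thm:sandwich}
For every quantum broadcast channel $\cN$ with $L$ receivers, the tuple
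$(C(\cN),\ldots,C(\cN))$ lies in $\cC^*(\cN)$. Moreover,
$C(\cN)\leq\Gamma(\cN)\leq L\,C(\cN)$.
\end{theorem}

Now let $\cN$ be a cq channel with two receivers. An \emph{extension} of $\cN$
consists of states $\omega^u_{B_2EM}$, where $E$ and $M$ are quantum systems of any
finite dimension, and a channel $\cD_{EM\to B_1}$ with $\cD(\omega^u)=\cN(u)$ for
all $u$. For an input distribution $p$, put
$\omega=\sum_up(u)|u\rangle\langle u|_U\otimes\omega^u$. Let $\cR(\cN,p)$ be the
closure of the set of pairs that satisfy
\begin{align}\label{eq:R}
r_1\geq I(UB_2:M|E)_\omega,\qquad r_2\geq I(U:B_2E)_\omega
\end{align}
for some extension, and let $\cR(\cN):=\bigcap_p\cR(\cN,p)$.

\begin{theorem}[Single-letter region for two receivers]\label{thm:single}
Let $\cN$ be a cq channel with two receivers. If receiver $1$ is given $M_2$ in
addition to $M_1$, the rate region is $\cR(\cN)$. Consequently,
$\cC^*(\cN)\subseteq\cR(\cN)$, and $(r_1,r_2)\in\cR(\cN)$ implies
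$(r_1+r_2,r_2)\in\cC^*(\cN)$. In particular, $\cC^*(\cN)$ and $\cR(\cN)$ agree on
the axis $r_2=0$.
\end{theorem}

Both achievability proofs rest on one observation. In the convex-split protocol
(Fact~\ref{fact:split}), the receiver does nothing but select one of several
pre-shared copies. Each copy can therefore be divided among several receivers, as
long as all of them are sent the index.

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}]
Merging the receivers gives a point-to-point simulation, so
$\Gamma(\cN)\geq C(\cN)$ by Fact~\ref{fact:qrst}.

Let $r>C(\cN)$ and $\eta>0$, and take $\widetilde\cN_n$ and $\sigma_n$ from
Fact~\ref{fact:qrst}. The parties share $K=\lceil2^{n(r+\eta)}\rceil$ copies of a
purification of $\sigma_n$. Receiver $\ell$ holds the $B_\ell^n$ part of every
copy, and the sender holds the purifying systems. The sender applies a POVM
$\Lambda$ with outcome $m\in[K]$ and sends $m$ to every receiver. Each receiver
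outputs his part of the $m$-th copy.

Let $e(\Lambda,\rho)$ be the trace distance between the outputs of this protocol
and of $\widetilde\cN_n$ on a purification of $\rho_{A^n}$. By
Fact~\ref{fact:split}(i), $\min_\Lambda e(\Lambda,\rho)\leq(4\cdot2^{-n\eta})^{1/4}$
for every $\rho$. The function $e$ is continuous, and it is convex in $\Lambda$. It
is concave in $\rho$, because a channel on the reference turns a purification of a
mixture into the flagged mixture of the purifications. By the minimax theorem, a
single $\Lambda$ meets the bound for all $\rho$. Hence
$(r+\eta,\ldots,r+\eta)\in\cC^*(\cN)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
It suffices to prove the first assertion.

\emph{Converse.} Run a protocol of error $\eps_n$ on an input
$U^n\sim p^{\otimes n}$. Consider the moment at which receiver $2$ has decoded and
receiver $1$ has not. With $i$ uniform in $[n]$, set
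\begin{align}
U:=U_i,\qquad B_2:=B_{2,i},\qquad M:=M_1,\qquad
E:=(i,U_{<i},B_{2,<i},B_1',M_2).
\end{align}
The messages are classical, and $U^n$ is independent of $B_1'B_2'$. The chain rule
and data processing therefore give
\begin{align}
nI(UB_2:M|E)&=I(U^nB_2^n:M_1|B_1'M_2)\leq\log|M_1|,\\
nI(U:B_2E)&\leq I(U^n:B_2^nB_1'M_2)\leq I(U^n:B_1'B_2'M_2)\leq\log|M_2|.
\end{align}
Let $\omega^u$ be the state of $B_2EM$ given $U=u$. Let $\cD$ run the decoder of
receiver $1$ and keep its $i$-th output. Then $\cD(\omega^u)$ is within trace
distance $\eps_n$ of $\cN(u)$ for every $u$.

It remains to make this an exact extension. After adding a pure ancilla to $E$, we
may write $\cD$ as a unitary $EM\to B_1E'$ followed by discarding $E'$. By Uhlmann's
theorem, $\cN(u)$ is the marginal of a state on $B_1B_2E'$ that is within
$\sqrt{2\eps_n}$ of the rotated $\omega^u$. Rotating these states back gives an
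extension of $\cN$. The two quantities in Eq.~\eqref{eq:R} equal
$H(UB_2|E)-H(UB_2|EM)$ and $H(U)-H(U|B_2E)$. They therefore change by $o(1)$,
uniformly in the dimensions of $E$ and $M$. So every achievable pair lies in
$\cR(\cN,p)$.

\emph{Achievability.} First fix $p$ and an extension, and consider many copies of
the purification
\begin{align}
\sum_u\sqrt{p(u)}\,|u\rangle_R|u\rangle_A|\omega^u\rangle_{FB_2EM},
\end{align}
with everything except $R$ at the sender. By Fact~\ref{fact:split}(ii), a message
$M_2$ of any rate above $I(R:B_2E)=I(U:B_2E)$, heard by both receivers, delivers
$B_2$ to receiver $2$ and $E$ to receiver $1$. By Fact~\ref{fact:redist}, a message
$M_1$ of any rate above $I(RB_2:M|E)=I(UB_2:M|E)$ then delivers $M$ to receiver
$1$, who applies $\cD$. Measuring $R$ shows that the error vanishes on average over
i.i.d.\ inputs with law $p$.

To handle all inputs, let $(r_1,r_2)\in\cR(\cN)$ and $\eta>0$. By compactness,
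there is a finite set of distributions of full support such that every
distribution $t$ satisfies $t(u)<(1+\eta/2)p(u)$, for all $u$, with some $p$ in the
set. Given $u^n$ of type $t$, the sender announces such a $p$ with $O(1)$ bits. She
draws the letter counts of an i.i.d.\ string of length $\lceil(1+\eta)n\rceil$ with
law $p$. With probability $1-o(1)$, uniformly in $u^n$, they dominate the counts of
$u^n$, and she pads $u^n$ to a string with these counts. After a shared uniformly
random permutation, her string is within $o(1)$ of i.i.d.\ in total variation. The
parties run the protocol for $p$. The receivers then undo the permutation and
discard the padding. Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Uncomputability of the Simulation Cost}\label{sec:hard}

\begin{theorem}[Main theorem]\label{thm:main}
Fix $L\geq2$ and $\delta\in(0,\frac12]$. Consider cq channels $\cN$ with $L$
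receivers, rational entries and $C:=C(\cN)\geq1$, and the following two properties.
\begin{enumerate}[\upshape(a)]
\item $((1+\delta)C,0,\ldots,0)\in\cC^*(\cN)$.
\item Every $\vec r\in\cC^*(\cN)$ with $r_1\leq C/\delta$ satisfies
$r_\ell\geq(1-\delta)C$ for all $\ell\in[L]$.
\end{enumerate}
There is no algorithm that halts on every channel with property {\upshape(b)} and
on no channel with property {\upshape(a)}. In particular, no algorithm
distinguishes {\upshape(a)} from {\upshape(b)}.
\end{theorem}

\begin{corollary}[Approximation threshold]\label{cor:threshold}
Fix $L\geq2$. Consider the task of computing, from a channel $\cN$ with $L$
receivers, a rational number $v$ with $\Gamma(\cN)\leq v\leq\alpha\,\Gamma(\cN)$.
It is solvable for every $\alpha>L$. It is unsolvable for every $\alpha<L$, even
for cq channels.
\end{corollary}

\begin{proof}
For $\alpha>L$, compute $v\in[LC,\alpha C]$ and use Theorem~\ref{thm:sandwich}. For
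$\alpha<L$, choose $\delta\leq1/L$ with $\alpha(1+\delta)<L(1-\delta)$. Property (a)
gives $v\leq\alpha(1+\delta)C$, while (b) gives $v\geq\Gamma(\cN)\geq L(1-\delta)C$.
As $C$ is computable, $v$ would distinguish the two.
\end{proof}

\begin{corollary}[No constant-factor approximation of the region]\label{cor:region}
Fix $L\geq2$ and $\alpha\geq1$. No algorithm, given a cq channel $\cN$ with $L$
receivers and a rational tuple $\vec r$, accepts whenever $\vec r\in\cC^*(\cN)$ and
rejects whenever $\alpha\vec r\notin\cC^*(\cN)$.
\end{corollary}

\begin{proof}
Take $\delta=1/(3\alpha)$, compute a rational $r\in[2C,3C]$, and let
$\vec r=(r,0,\ldots,0)$. Then (a) implies $\vec r\in\cC^*(\cN)$, and (b) implies
$\alpha\vec r\notin\cC^*(\cN)$.
\end{proof}

We first construct and analyze the hard channels for two receivers. The general
case then follows quickly.

\subsection{Two Receivers}

Let $G$ be a projection game, $q$ a non-signalling correlation for it, and $k\geq7$
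an integer. For a positive integer $c$, set
\begin{align}\label{eq:param}
\kappa:=k^{-8},\quad \eps:=k^{-12},\quad T:=ck^{24},\quad N:=2^{ck},\quad
d:=|\cY|^T,\quad \Delta:=ck^2+\log d+ck+2 .
\end{align}
Note that $\eps^2T=c$. Since $\Delta$ grows linearly in $c$, we can compute a $c$
with
\begin{align}\label{eq:c}
c\geq k^4|\cY|^2\qquad\text{and}\qquad c\geq\log\Delta+1,
\end{align}
and we fix such a value.

Let $Y_1,\ldots,Y_N$ and $Y_1',\ldots,Y_N'$ be $d$-dimensional systems with bases
indexed by $\cY^T$, and let $\Phi$ denote the standard maximally entangled state of
two such systems. We define a cq channel $\cN_q$ as follows. Its input is
$u=(j,s^T)$, with $j\in[N]$ and $s^T$ a string of signals.
\begin{enumerate}[1.]
\item Prepare each of the $N$ pairs $Y_iY_i'$ in the state $\Phi$.
\item Measure $Y_j'$ in its basis, with outcome $y^T$. This leaves the $j$-th pair
in the state $|y^T\rangle|y^T\rangle$.
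\item Draw $o_t\sim W_{q,\eps}(\cdot|s_t,y_t)$ independently for $t\in[T]$, and
write $o^T$ into a register $O$.
\item Give $Y_1'\ldots Y_N'$, $O$ and a copy of $j$ to receiver $1$. Give
$Y:=Y_1\ldots Y_N$ to receiver $2$.
\end{enumerate}
The output of receiver $2$ is maximally mixed for every input. Nevertheless, he may
have to be sent almost $\log N=ck$ bits.

\begin{proposition}[Converse]\label{prop:converse}
Suppose that $\val^*(G)\leq e^{-1/\kappa}$ and $\val(G,q)\geq\frac12$. If
$(r_1,r_2)\in\cC^*(\cN_q)$ and $r_1<ck^2$, then $r_2\geq c(k-6)$.
\end{proposition}

\begin{proof}
Let the input be $U=(J,S^T)$, with $J$ uniform and $S^T\sim\nu^{\otimes T}$
independent of $J$. By Theorem~\ref{thm:single}, it suffices to take an extension
$(\omega_{UYEM},\cD)$ with
\begin{align}\label{eq:budget}
I(UY:M|E)\leq ck^2
\end{align}
and to prove that $I(U:YE)\geq c(k-6)$. We may assume that $I(U:YE)\leq ck^2$. The
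chain rule then gives
\begin{align}\label{eq:total}
I(U:YEM)=I(U:YE)+I(U:M|YE)\leq2ck^2 .
\end{align}

\emph{Step 1: on average over the input, each $Y_j$ is almost purified without $M$.}
After $\cD$ is applied, the pair $Y_jY_j'$ is in the state $\Phi$ with probability
$1-1/N$, and in the dephased version of $\Phi$ otherwise. Hence
$H(Y_j|Y_j')\leq-\log d+h(1/N)+(\log d)/N$. By strong subadditivity,
$H(Y|EM)\leq\sum_jH(Y_j|Y_j')$. Also $Nh(1/N)\leq\log(eN)\leq ck+2$. Put
$\eta_j:=\log d+H(Y_j|EY_{\neq j})$. Using the chain rule and
Eq.~\eqref{eq:budget}, we get
\begin{align}\label{eq:eta}
\sum_j\eta_j\leq N\log d+H(Y|E)=N\log d+H(Y|EM)+I(Y:M|E)\leq\Delta .
\end{align}
Let $F$ purify $\omega_{YE}$. Then
$\eta_j=\log d-H(Y_j|F)=D(\omega_{Y_jF}\,\|\,\frac1d\otimes\omega_F)$. By
Eq.~\eqref{eq:fid} and Uhlmann's theorem, there is an isometry
$V_j:EY_{\neq j}\to\widetilde YQ$ with the following property: after it is applied
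to $\omega_{YE}$, the projection onto $\Phi_{Y_j\widetilde Y}$ succeeds with
probability at least $1-\eta_j$. We take the same space $Q$ for all $j$.

\emph{Step 2: a small value of $I(U:YE)$ transfers this to the selected pair.}
Apply $V_J$ to $\omega$, controlled on the input, and rename $Y_J$ as $Y_*$. Call
the resulting state $\theta$; it lives on $JS^TY_*\widetilde YQM$. Let $P$ be the
projector $\Phi_{Y_*\widetilde Y}$, and let $\beta:=\Tr[P\theta]$. The test
``apply $V_J$ and measure $P$'' acts only on $JYE$. It fails with probability
$1-\beta$ on $\omega_{JYE}$. By Eq.~\eqref{eq:eta}, it fails with probability at
most $\Delta/N$ on $\omega_J\otimes\omega_{YE}$. So Eq.~\eqref{eq:test} gives
\begin{align}\label{eq:beta}
I(U:YE)\geq I(J:YE)\geq(1-\beta)\log\frac N\Delta-1 .
\end{align}

\emph{Step 3: the weak-signal inequality forces $\beta$ to be small.}
Consider a second test on the systems of $\theta$. Apply a channel that inverts the
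isometry $V_J$, and then apply $\cD$. Measure $Y_*$ and $O$ to obtain $y^T$ and
$o^T$, and accept if $\sum_tZ(s_t,y_t,o_t)\geq\eps T/4$. Let $\Pi$ be the accepting
POVM element.

On $\theta$, this test sees the true output of $\cN_q$. The $T$ scores are then
independent and bounded by $|\cY|$. By Eq.~\eqref{eq:honest}, each has mean at
least $\eps/2$. Chebyshev's inequality and Eq.~\eqref{eq:c} give
\begin{align}\label{eq:accept}
\Tr[(1-\Pi)\theta]\leq\frac{16|\cY|^2}{\eps^2T}\leq\frac{16}{k^4}.
\end{align}

Now run the same test on $\theta':=\Phi_{Y_*\widetilde Y}\otimes\theta_{JS^TQM}$.
Here $y^T$ is uniform and independent of $JS^TQM$, and the measurement of $Y_*$
leaves $\widetilde Y$ in the state $|y^T\rangle$. Thus $o^T$ is obtained from $JQM$
by a POVM that depends only on $y^T$. This is a $T$-round strategy in the sense of
Definition~\ref{def:strategy}, with quantum system $JQM$. By data processing and
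Eq.~\eqref{eq:total},
\begin{align}
I(S^T:JQM)_\theta\leq I(S^T:YEM|J)_\omega\leq2ck^2 .
\end{align}
Markov's inequality and Lemma~\ref{lem:many} yield
\begin{align}\label{eq:reject}
\Tr[\Pi\theta']\leq\frac{4}{\eps T}\Big(|\cY|\sqrt T+\frac{2ck^2}{\kappa}+\kappa^2T\Big)
=4\Big(\frac{|\cY|}{\sqrt c}+\frac2{k^2}+\frac1{k^4}\Big)\leq\frac{16}{k^2}.
\end{align}

Since $\Phi$ has rank one,
$P\theta P=\Phi\otimes\langle\Phi|\theta|\Phi\rangle\leq\theta'$. By the
Cauchy--Schwarz inequality and Eqs.~\eqref{eq:accept} and \eqref{eq:reject},
\begin{align}
\beta=\Tr[\theta P\Pi]+\Tr[\theta P(1-\Pi)]
\leq\sqrt{\Tr[\Pi P\theta P]}+\sqrt{\Tr[(1-\Pi)\theta]}
\leq\frac4k+\frac4{k^2}\leq\frac5k .
\end{align}
Inserting this into Eq.~\eqref{eq:beta} and using Eq.~\eqref{eq:c}, we conclude that
$I(U:YE)\geq ck-5c-\log\Delta-1\geq c(k-6)$.
\end{proof}

\subsection{Any Number of Receivers}

Define a channel $\cN_q^{(L)}$ with $L$ receivers as follows. On the input
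$u=(j,s^T)$, it prepares $L-1$ independent copies of $\cN_q(u)$, labelled by
$\ell=2,\ldots,L$. Receiver $1$ gets the first output of every copy, and receiver
$\ell$ gets the second output of copy $\ell$. If $q$ is rational, then so is the
channel.

\begin{proposition}[Achievability]\label{prop:ach}
For every non-signalling $q$,
\begin{align}\label{eq:Cbounds}
ck\leq C(\cN_q^{(L)})\leq c(k+L-1).
\end{align}
Suppose that the sender and receiver $1$ have free use of shared randomness and of
the correlation $q$, and that receiver $1$ shares maximally entangled states with
the other receivers. Then $\cN_q^{(L)}$ can be simulated at every rate
$r_1>c(k+L-1)$, with no message to any other receiver. In particular, if $q$ is
quantum, then $(c(k+L-1),0,\ldots,0)\in\cC^*(\cN_q^{(L)})$.
\end{proposition}

\begin{proof}
The output contains $j$, which gives the lower bound in Eq.~\eqref{eq:Cbounds}. Let
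$\sigma_j$ be the output on $(j,s^T)$ when $\eps$ is replaced by $0$ in
Eq.~\eqref{eq:W}. It does not depend on $s^T$, because $q$ is non-signalling. By
data processing from the triples $(a,b,z)$, the relative entropy of the true output
with respect to $\sigma_j$ is at most
$(L-1)T(1-h(\frac{1+\eps}2))\leq(L-1)c$. With respect to $\frac1N\sum_j\sigma_j$, it
is therefore at most $\log N+(L-1)c$. This is the upper bound.

For the simulation, the sender transmits $j$ to receiver $1$ in every channel use.
In each of the $L-1$ copies, receiver $1$ measures his half of the $j$-th pair and
obtains $y^T$. For each $t$, the sender and receiver $1$ use $q$ on the questions
$(x_t,y_t)$ and obtain answers $(a_t,b_t)$. Finally, all the bits $f_t(a_t)$ are
passed to receiver $1$ through a simulated binary symmetric channel of bias $\eps$,
which produces the bits $z_t$. By the classical reverse Shannon theorem
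\cite{BSST02}, any rate above $\eps^2$ per bit suffices for this. So any total rate
above $\log N+(L-1)T\eps^2=c(k+L-1)$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $k\geq7$, depending only on $L$ and $\delta$, such that
\begin{align}\label{eq:k}
k+L-1\leq(1+\delta)k,\qquad k+L-1<\delta k^2,\qquad k-6\geq(1-\delta)(k+L-1).
\end{align}
Given a Turing machine, use Lemma~\ref{lem:games} to compute a projection game $G$
that has a perfect quantum correlation if the machine halts, and that has
$\val^*(G)\leq e^{-k^8}$ otherwise. Compute the finite set $\mathcal P$ of
Lemma~\ref{lem:net} for the alphabets of $G$. Form the finite list of channels
$\cN_q^{(L)}$ with $q\in\mathcal P$ and $\val(G,q)\geq\frac12$. By
Eq.~\eqref{eq:Cbounds}, all of them have $C\geq1$.

Suppose that the machine halts, and let $q_0$ be a perfect quantum correlation.
Then $\mathcal P$ contains some $q=\frac12q_0+\frac12q_1$ with $q_1$ local. This $q$
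is quantum and has $\val(G,q)\geq\frac12$. By Proposition~\ref{prop:ach} and
Eq.~\eqref{eq:k}, the channel $\cN_q^{(L)}$ has property (a).

Suppose that the machine does not halt. Take any channel on the list, and any
$\vec r$ in its region with $r_1\leq C/\delta$. By Eqs.~\eqref{eq:Cbounds} and
\eqref{eq:k}, $r_1<ck^2$. For $\ell\geq2$, discarding all outputs except copy $\ell$
shows that $(r_1,r_\ell)\in\cC^*(\cN_q)$. Proposition~\ref{prop:converse} gives
$r_\ell\geq c(k-6)\geq(1-\delta)C$. Moreover, receiver $1$ outputs $j$, so
$r_1\geq ck\geq(1-\delta)C$ by Fact~\ref{fact:qrst}. Thus every channel on the list
has property (b).

An algorithm of the kind excluded by the theorem would therefore halt on the entire
list if and only if the machine does not halt. The non-halting machines would then
be recursively enumerable, which is false.
\end{proof}

A \emph{commuting-operator correlation} is one produced by mutually commuting
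measurements of the two players on a common, possibly infinite-dimensional, Hilbert
space. Such correlations are non-signalling. They form a closed convex set that
contains the local correlations.

\begin{corollary}[Stronger correlations]\label{cor:commuting}
For every $L\geq2$ and $\delta\in(0,\frac12]$, there is a cq channel with property
{\upshape(b)} for which the rates $((1+\delta)C,0,\ldots,0)$ become achievable once
the sender and receiver $1$ also have free use of a fixed commuting-operator
correlation.
\end{corollary}

\begin{proof}
The commuting-operator value of a game is the limit of a computable decreasing
sequence \cite{NPA08,DLTW08}. Take the games from the preceding proof. If this
value were smaller than one for every non-halting machine, the non-halting machines
would be recursively enumerable. Hence some game with $\val^*(G)\leq e^{-k^8}$ has a
perfect commuting-operator correlation $q_0$. Take
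$q=\frac12q_0+\frac12q_1\in\mathcal P$ with $q_1$ local. Then $\cN_q^{(L)}$ has
property (b), as shown above, and Proposition~\ref{prop:ach} gives the rates.
\end{proof}

\begin{remark}
The protocol of Proposition~\ref{prop:ach} uses only bipartite entangled states,
whereas Proposition~\ref{prop:converse} allows arbitrary ones. So
Theorem~\ref{thm:main} also holds in the model obtained from \cite{CGB23} by adding
only maximally entangled states between pairs of receivers.
\end{remark}

\begin{remark}
By Theorem~\ref{thm:single} and the proof of Corollary~\ref{cor:region}, the
single-letter region $\cR(\cN)$ cannot be approximated within any constant factor
either. This is possible because the dimensions of $E$ and $M$ are unbounded. See
\cite{WCDHW26} for recent obstructions to compressing quantum auxiliary systems.
\end{remark}

\begin{remark}
Quantum outputs are essential in Corollary~\ref{cor:region} for $L=2$. Let $\cN$ be
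a classical channel whose marginals have capacities $C_1$ and $C_2$. Taking for $E$
a copy of $B_2$, and $M=B_1$, gives $(C,C_2)\in\cR(\cN)$ and hence
$(C+C_2,C_2)\in\cC^*(\cN)$. The same holds with the receivers exchanged. Every pair
satisfying the necessary conditions $r_1\geq C_1$, $r_2\geq C_2$ and $r_1+r_2\geq C$
therefore becomes achievable when multiplied by three.
\end{remark}

\begin{remark}
The protocols of \cite{CGB23} also achieve coherent feedback simulation, in which
the sender keeps the environment of the channel. The protocol of
Proposition~\ref{prop:ach} is not of this kind, and we make no hardness claim for
that variant.
\end{remark}

\appendix

\section{Technical Lemmas}\label{app:facts}

\begin{fact}[Quantum Reverse Shannon Theorem \cite{BDH14,BCR11,FWTB20}]\label{fact:qrst}
The optimal rate of entanglement-assisted simulation of a point-to-point channel
$\cN_{A\to B}$ is $C(\cN)$. Moreover, let $r>C(\cN)$. Then there are channels
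$\widetilde\cN_n$ and states $\sigma_n$ on $B^n$ such that
$\|\widetilde\cN_n-\cN^{\otimes n}\|_\diamond\to0$ and
$(\id\otimes\widetilde\cN_n)(\psi_{RA^n})\leq2^{nr}\psi_R\otimes\sigma_n$ for every
state $\psi_{RA^n}$.
\end{fact}

\begin{fact}[State splitting by convex splitting {\cite{ADJ17}, \cite[Section 4]{CGB23}}]\label{fact:split}
Let $\psi_{RAB}$ be pure, with $AB$ at the sender. Let the sender and the receiver
share $K$ copies of a purification of a state $\sigma_B$, with the $B$ parts at the
receiver. The sender can apply an instrument with outcome $m\in[K]$ such that $R$,
$A$ and the receiver's $m$-th copy are close to $\psi$ in the following sense.
\begin{enumerate}[\upshape(i)]
\item If $\psi_{RB}\leq\lambda\,\psi_R\otimes\sigma_B$, the trace distance is at
most $(4\lambda/K)^{1/4}$.
\item For the state $\psi^{\otimes n}$, with $\sigma=\psi_B^{\otimes n}$ and
$K=\lceil2^{nr}\rceil$, the trace distance tends to zero whenever $r>I(R:B)_\psi$.
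\end{enumerate}
\end{fact}

\begin{fact}[State redistribution \cite{DY08}]\label{fact:redist}
Let $\psi_{RAME}$ be pure, with $AM$ at the sender and $E$ at the receiver. Given
free entanglement between them, the systems $M$ of $\psi^{\otimes n}$ can be moved
to the receiver with vanishing error, using forward classical communication at any
rate above $I(R:M|E)_\psi$.
\end{fact}

\begin{lemma}[A finite set of correlations]\label{lem:net}
Given finite question and answer sets, one can compute a finite set $\mathcal P$ of
rational non-signalling correlations with the following property. For every
non-signalling $q_0$, there is a local $q_1$ with
$\frac12q_0+\frac12q_1\in\mathcal P$.
\end{lemma}

\begin{proof}
The local and the non-signalling correlations form explicit rational polytopes with
the same affine hull (see, e.g., \cite{Pir05}). We can therefore compute a local
correlation $\bar q$ and a rational $\varrho>0$ such that every point of this hull
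within distance $\varrho$ of $\bar q$ is local. Let $\mathcal P$ be a rational
$(\varrho/2)$-net of the non-signalling polytope. Given $q_0$, choose
$q\in\mathcal P$ within $\varrho/2$ of $\frac12q_0+\frac12\bar q$. Then $q_1:=2q-q_0$
lies in the affine hull and within $\varrho$ of $\bar q$, so it is local.
\end{proof}

\section{Hardness of Projection Games}\label{app:games}

For completeness, we derive the standard form of $\mathrm{MIP}^*=\mathrm{RE}$ that
we use from the following two results.

\begin{fact}[\cite{JNVWY20}]\label{fact:mip}
From a Turing machine one can compute a two-player game $G_0$, with a rationaldistribution $\mu_0$ on question pairs $(u,v)$, such that the following holds. If
the machine does not halt, then $\val^*(G_0)\leq\frac12$. If it halts, then $G_0$
has a perfect finite-dimensional strategy that is projective, consistent and
commuting. Here ``consistent'' means that each of its measurements gives equal
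outcomes when applied to both halves of the shared state. ``Commuting'' means that
the measurements for $u$ and $v$, regarded as acting on the same space, commute
whenever $\mu_0(u,v)>0$.
\end{fact}

\begin{fact}[\cite{DSV15}]\label{fact:rep}
There are constants $c_1,c_2>0$ such that the $m$-fold parallel repetition of any
projection game $G$ satisfies
$\val^*(G^{\otimes m})\leq\big(1-c_1(1-\val^*(G))^{c_2}\big)^{m/2}$.
\end{fact}

\begin{lemma}\label{lem:games}
For every fixed $\gamma>0$, one can compute from a Turing machine a projection game
$G$ with a rational question distribution such that $G$ has a perfect quantum
correlation if the machine halts, and $\val^*(G)\leq\gamma$ otherwise.
\end{lemma}

\begin{proof}
Let $G_1$ be the oracularization of $G_0$. Its second player gets
$y=(u,v)\sim\mu_0$ and must return a pair of answers that wins $G_0$. Its first
player gets $x=(1,u)$ or $x=(2,v)$, with equal probability, and must return the
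corresponding entry of that pair. This is a projection game. If the machine halts,
the second player can perform the commuting measurements for $u$ and $v$ together,
so $G_1$ has a perfect quantum correlation.

Conversely, suppose that a strategy wins $G_1$ with probability $1-\eta$. We may
assume that its state $\psi$ is pure and that its measurements $A^{1,u}$, $A^{2,v}$
and $B^{uv}$ are projective. Let $B^{uv}_b$ be the projector onto the event that the
second entry of the pair is $b$. Then
$\E\sum_b\|(A^{2,v}_b\otimes1-1\otimes B^{uv}_b)\psi\|^2\leq4\eta$. Hence, for $u'$
drawn from $\mu_0(\cdot|v)$,
\begin{align}\label{eq:close}
\E\sum_b\big\|\big(1\otimes(B^{uv}_b-B^{u'v}_b)\big)\psi\big\|^2\leq16\eta .
\end{align}
The outcomes of $A^{1,u}$ and $\{B^{uv}_b\}_b$ win $G_0$ with probability at least
$1-2\eta$. By Eq.~\eqref{eq:close}, replacing $B^{uv}$ by $B^{u'v}$ changes this
probability by at most $4\sqrt\eta$. The result is a valid strategy for $G_0$, since
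the second player can draw $u'$ from $v$ alone. Thus
$\val^*(G_0)\geq1-2\eta-4\sqrt\eta$.

If the machine does not halt, it follows that $\val^*(G_1)\leq0.99$. Take
$G=G_1^{\otimes m}$, with $m$ depending only on $\gamma$, and apply
Fact~\ref{fact:rep}.
\end{proof}

\end{document}
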